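# A sharp substitute for the Lipschitz condition in a coefficient control problem with positive nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tracking problem for the equation $(y'/u)'+\theta(y)=0$, $y(0)=y'(1)=0$. The nonlinearity $\theta$ and the control $u$ lie between positive constants and have concave moduli of continuity $\mu$ and $\nu$. Put
$$I=\int_0^1\frac{\mu(s)}{s}\,d\big(\nu(s)+\sqrt s\,\big).$$
If $I$ is small in terms of those constants, then the state is unique, optimal controls exist, and they satisfy a first order necessary condition, although $\theta$ may be nowhere differentiable. If $I$ is infinite, then for a Baire generic pair $(\theta,u)$ the states form a Cantor set. For Hölder exponents $\alpha$ of $\theta$ and $\beta$ of $u$, the integral is finite exactly when $\alpha>1/2$ and $\alpha+\beta>1$. Examples are given in the last section.

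*Mathematics Subject Classification.* 34B15, 49K15, 49J15.

## 1. Introduction and statement of the problem

Our aim is to determine how much continuity of the nonlinearity is needed in the following problem of Akkouchi, Bounabat and Goebel [1]. One minimizes
$$\mathcal J(y)=\int_0^1(y(x)-h(x))^2\,dx,$$
where $h\in C([0,1])$ is given, the control $u$ ranges over a set $\Sigma_{ad}$, and
$$\Big(\frac{y'}{u}\Big)'+\theta(y)=0,\qquad y(0)=0,\quad y'(1)=0,\qquad 0\le y\le a. \tag{1}$$
As in [1], this problem is called $\mathbf P_\theta$. We fix numbers $0<\omega<\Omega$ and $0<b_0<b$ with $b\Omega\le 2a$, and consider continuous data with $\omega\le u\le\Omega$ and $b_0\le\theta\le b$. A *state* of the pair $(\theta,u)$ is a function $y\in C^1([0,1])$ with values in $[0,a]$ such that
$$y(0)=0,\qquad y'=up,\qquad p(x)=\int_x^1\theta(y(\xi))\,d\xi. \tag{2}$$
The set of states is denoted by $S(\theta,u)$.

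A *modulus* is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ with $\mu(0)=0$. The zero function is allowed. We write $[f]_\mu$ for the least $c\ge0$ such that $|f(s)-f(t)|\le c\,\mu(|s-t|)$ for all $s,t$. Given two moduli $\mu,\nu$, we set
$$\Theta_\mu=\{\theta\in C([0,a]):\ b_0\le\theta\le b,\ [\theta]_\mu\le1\},$$
$$\Sigma_\nu=\{u\in C([0,1]):\ \omega\le u\le\Omega,\ [u]_\nu\le1\},$$
and
$$I(\mu,\nu)=\int_0^1\frac{\mu(s)}{s}\,N'(s)\,ds,\qquad N(s)=\nu(s)+\sqrt s. \tag{3}$$
The set $\Sigma_{ad}$ is any nonempty closed convex subset of $\Sigma_\nu$. Every compact set of controls with values in $[\omega,\Omega]$ is contained in some $\Sigma_\nu$.

In [1], the function $\theta\ge0$ is of class $C^1$ and its Lipschitz constant satisfies $l\Omega<2$. The authors obtain uniqueness of the state, Lipschitz dependence on the control, existence of optimal controls and a necessary optimality condition. In Sections 2 and 3 we recover all four conclusions when the positive function $\theta$ is the sum of an $l$-Lipschitz function, with $l\Omega<\pi^2/4$, and a function of modulus $\mu$, with $I(\mu,\nu)$ small enough. We also obtain a rate of convergence for the difference quotients of the state.

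In Section 4 we prove that one cannot go further. If $I(\mu,\nu)=\infty$, then a generic pair in $\Theta_\mu\times\Sigma_\nu$ has a Cantor set of states. Multiplying the moduli by small constants, or narrowing the intervals $[b_0,b]$ and $[\omega,\Omega]$, does not restore uniqueness. The lower bound $b_0>0$ is not assumed in [1], but it cannot be omitted here (Example 5.4).

The closest earlier work is [2], which allows a nonsmooth Lipschitz function $\theta$ and expresses the optimality condition through Clarke's generalized derivative. For constant $u$, the classical time map of (1) is an integral of Abel type (see [11]), which explains the exponent $1/2$. Half a derivative also appears in an example of Champagnat and Jabin [5] on stability estimates for Newton's equation. The relation $\alpha+\beta>1$ goes back to Young [12]; see also [8]. Lemma 2.2 below is an inequality of his type, and we do not claim it as new.

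Several other tools are borrowed. The sequences of Lemma 2.1 are those of Oskolkov [9] and Janson [7]. Averaging a rough function along a path is the basic idea of [4], and the use of the primitive of a singular potential comes from [10]. Davie [6] uses resonant oscillations to destroy uniqueness in Cauchy problems, and Cantor level sets of typical functions are studied in [3]. To our knowledge, the criterion (3) for the boundary value problem is new in both directions.

## 2. Uniqueness of the state and existence of optimal controls

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the norm of $L^2(0,1)$. Unless otherwise stated, a function on a compact interval is extended by constants outside it.

The operator
$$Ty(x)=\int_0^xu(s)\int_s^1\theta(y(\xi))\,d\xi\,ds$$
takes its values among the $b\Omega$-Lipschitz functions lying between $0$ and $b\Omega/2\le a$. By Schauder's theorem, $S(\theta,u)$ is nonempty. The Arzelà–Ascoli theorem gives the following property, which implies that $S(\theta,u)$ is compact in $C([0,1])$.

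**(C)** If $(\theta_n,u_n)\to(\theta,u)$ uniformly and $y_n\in S(\theta_n,u_n)$, then a subsequence of $(y_n)$ converges uniformly to an element of $S(\theta,u)$.

A modulus $\mu$ is absolutely continuous. Both its right derivative $\mu'$ and the ratio $\mu(s)/s$ are nonincreasing, and $\mu(cs)\le\max(1,c)\mu(s)$. In particular,
$$r\mu'(rs)\le\frac2s\big(\mu(rs)-\mu(rs/2)\big),\qquad \frac{\mu(r^2)}r\le\int_{r^2/4}^{r^2}\mu(s)s^{-3/2}\,ds. \tag{4}$$
We shall also use Hardy's lemma, which follows by integrating over the level sets of $g$.

**(H)** Let $f_1,f_2,g\ge0$ on $(0,r)$, with $g$ nonincreasing. If $\int_0^sf_1\le\int_0^sf_2$ for all $s\le r$, then $\int_0^rgf_1\le\int_0^rgf_2$.

### Integral estimates

**Lemma 2.1.** *Let $\nu$ be a modulus with $\nu(s)/s\to\infty$ as $s\to0$, and let $r>0$. There is a sequence $r=s_0>s_1>\cdots$ such that, with $k_n=\nu(s_n)/s_n$,*
$$\nu(s_{n+1})\le\tfrac12\nu(s_n),\qquad k_{n+1}\ge2k_n, \tag{5}$$
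*and for each $n$ at least one of these is an equality. Moreover $s_{n+1}\le s_n/4$, and for $0<s\le r$,*
$$\tfrac12\nu(s)\le\max_nk_n\min(s,s_n)\le\sum_nk_n\min(s,s_n)\le4\nu(s). \tag{6}$$

*Proof.* Take for $s_{n+1}$ the largest number satisfying (5). By continuity, one of the inequalities is an equality. Together they give $s_{n+1}\le s_n/4$.

Let $s_{n+1}\le s\le s_n$. The terms of index at most $n$ in (6) add up to at most $2k_ns\le2\nu(s)$. The others add up to at most $2\nu(s_{n+1})\le2\nu(s)$. If the first relation in (5) is an equality, the term of index $n+1$ equals $\nu(s_n)/2\ge\nu(s)/2$. Otherwise the term of index $n$ equals $k_{n+1}s/2\ge\nu(s)/2$. □

**Lemma 2.2.** *Let $\mu,\nu$ be moduli with $\nu(s)/s\to\infty$ as $s\to0$. Let $J$ be a compact interval of length at most $r$. If $g\in C^1(J)$, $[g]_\mu\le1$ and $[f]_\nu\le1$, then, with an absolute constant $C$,*
$$\Big|\int_Jfg'\Big|\le\|f\|\,\mu(r)+Cr\int_0^r\mu'(s)\nu'(s)\,ds.$$

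*Proof.* Suppose first that $|\varphi|\le Ls$ and $|\varphi'|\le L$, where $0<s\le r$. Divide $J$ into at most $2r/s$ intervals $[c,d]$ of length at most $s$. On each of them,
$$\int_c^d\varphi g'=\varphi(d)\big(g(d)-g(c)\big)-\int_c^d\varphi'\,\big(g-g(c)\big).$$
Hence
$$\Big|\int_J\varphi g'\Big|\le4rL\mu(s). \tag{7}$$

Take $s_n,k_n$ from Lemma 2.1, and put $f_n(x)=s_n^{-1}\int_0^{s_n}f(x+\xi)\,d\xi$. Then $|f_n-f|\le k_ns_n$ and $|f_n'|\le k_n$. Thus $f_{n+1}-f_n$ is bounded by $2k_ns_n$, and its derivative by $2k_{n+1}$. According to which relation in (5) is an equality, (7) applies to this difference with $(L,s)=(4k_{n+1},s_{n+1})$ or with $(L,s)=(4k_n,s_n)$. For $x_0\in J$, it also applies to $f_0-f(x_0)$ with $(L,s)=(k_0,s_0)$. Summing, we get
$$\Big|\int_J\big(f-f(x_0)\big)g'\Big|\le Cr\sum_nk_n\mu(s_n)=Cr\int_0^r\mu'(s)\sum_nk_n\mathbf 1_{\{s<s_n\}}\,ds.$$
The conclusion follows from (6) and (H). □

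The derivative of a state vanishes at $x=1$, so we need a weighted form of this estimate in the variable $t=1-x$. For $f$ defined on $(0,1]$, put
$$\|f\|_*=\|f\|+\sup_{0<s<t\le1}\frac{|f(t)-f(s)|}{N(t-s)+(t-s)/t}.$$
This norm is submultiplicative, and $\|1/f\|_*\le c^{-2}\|f\|_*$ if $f\ge c>0$. The means of a bounded function $f$ over $[0,t]$ and $[0,s]$ differ by at most $2\|f\|(t-s)/t$. Therefore
$$\Big\|\,t\mapsto\frac1t\int_0^tf\,\Big\|_*\le3\|f\|. \tag{8}$$

**Lemma 2.3.** *Let $\mu,\nu$ be any moduli. Let $g\in C^1([0,1])$ be such that $g'(t)/t$ is bounded and $|g(t)-g(s)|\le\mu(|t^2-s^2|)$. Then, with an absolute constant $C$,*
$$\Big|\int_0^{t_0}f(t)g'(t)\,\frac{dt}t\Big|\le C\|f\|_*\,I(\mu,\nu)\qquad(0\le t_0\le1).$$

*Proof.* Assume $\|f\|_*\le1$. For $r=1,\frac12,\frac14,\dots$, let $J=[r/2,r]\cap[0,t_0]$. On $J$, the function $f(t)/t$ is bounded by $2/r$ and has the modulus $s\mapsto\frac8r(N(s)+s/r)$. The function $g$ has there the modulus $s\mapsto2\mu(rs)$. By Lemma 2.2,
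$$\Big|\int_Jfg'\,\frac{dt}t\Big|\le C\,\frac{\mu(r^2)}r+C\int_0^1r\mu'(rs)N'(s)\,ds.$$
By (4), we have $\sum_r\mu(r^2)/r\le2I(\mu,\nu)$ and $\sum_rr\mu'(rs)\le2\mu(s)/s$. It remains to sum over $r$. □

### The derivative of the nonlinearity along a state

Let $\mathcal Y$ be the set of all $Y\in C^1([0,1])$ such that $Y(0)=0$ and
$$Y'(1-t)=t\gamma(t),\qquad \omega b_0\le\gamma\le\Omega b,\qquad\|\gamma\|_*\le3b(\Omega+1).$$
This set is convex, and its elements take values in $[0,a]$. By (8) it contains every state $y$ whose control lies in $\Sigma_\nu$, since for such a state
$$\gamma(t)=u(1-t)\,\frac1t\int_0^t\theta(y(1-s))\,ds. \tag{9}$$

For $\phi\in C^1([0,a])$ and $Y\in\mathcal Y$, set $g(t)=\phi(Y(1-t))$ and
$$Q[\phi,Y](x):=\int_x^1\phi'(Y(\xi))\,d\xi=-\int_0^{1-x}\frac{g'(t)}{\gamma(t)}\,\frac{dt}t. \tag{10}$$
We have $|Y(1-t)-Y(1-s)|\le\frac12b\Omega\,|t^2-s^2|$. Hence Lemma 2.3 gives a constant $K$, depending only on $\omega,\Omega,b_0,b$, such that
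$$\|Q[\phi,Y]\|\le K\,[\phi]_\mu\,I(\mu,\nu). \tag{11}$$

Now suppose that $I(\mu,\nu)<\infty$, and assume only that $[\phi]_\mu\le1$. Put
$$\phi_\varepsilon(s)=\frac1\varepsilon\int_0^\varepsilon\phi(s+\sigma)\,d\sigma,\qquad\mu^\varepsilon(s)=\mu(\min(s,\varepsilon)).$$
Then $\phi_\varepsilon\in C^1$, $[\phi_\varepsilon]_\mu\le1$, and $[\phi_\varepsilon-\phi_\delta]_{\mu^\varepsilon}\le4$ for $\delta<\varepsilon$. Also $I(\mu^\varepsilon,\nu)\to0$ by dominated convergence. By (11), the limit
$$Q[\phi,Y]:=\lim_{\varepsilon\to0}Q[\phi_\varepsilon,Y]$$
exists uniformly in $x$ and $Y$. It is linear in $\phi$ and still satisfies (11).

Let $V=\{\zeta\in H^1(0,1):\zeta(0)=0\}$, with the norm $\|\zeta'\|_2$. For $Y_0,Y_1\in\mathcal Y$, $z=Y_1-Y_0$ and $\zeta\in V$, we have
$$\int_0^1\big(\phi(Y_1)-\phi(Y_0)\big)\zeta\,dx=\int_0^1\!\!\int_0^1Q[\phi,Y_0+\tau z]\,(z\zeta)'\,dx\,d\tau. \tag{12}$$
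Indeed, this holds for $\phi_\varepsilon$ by an integration by parts, and both sides converge as $\varepsilon\to0$.

### Uniqueness and existence

In the rest of this section and in Section 3, we assume that $b_0\le\theta\le b$ and
$$\begin{gathered}\theta=\theta_1+\theta_2,\qquad\theta_1\text{ is }l\text{-Lipschitz},\qquad[\theta_2]_\mu\le1,\\ \kappa:=\frac1\Omega-\frac{4l}{\pi^2}-K\,I(\mu,\nu)>0.\end{gathered} \tag{13}$$
For $\mu=0$ this means $l\Omega<\pi^2/4$, whatever $\nu$ is. The function $\theta$ has the modulus $M(s)=ls+\mu(s)$, and $I(M,\nu)<\infty$. So, for $u\in\Sigma_\nu$ and $Y\in\mathcal Y$, the formula
$$B_{u,Y}(z,\zeta)=\int_0^1\frac{z'\zeta'}u\,dx-\int_0^1Q[\theta,Y]\,(z\zeta)'\,dx$$
defines a bounded symmetric form on $V$.

By regularization and Wirtinger's inequality,
$$\int_0^1Q[\theta_1,Y]\,(z^2)'\,dx\le l\|z\|_2^2\le\frac{4l}{\pi^2}\|z'\|_2^2.$$
Moreover $\int|(z^2)'|\le(\int|z'|)^2\le\|z'\|_2^2$. Applying (11) to $\theta_2$, we obtain
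$$B_{u,Y}(z,z)\ge\kappa\|z'\|_2^2\qquad(z\in V). \tag{14}$$

**Theorem 2.4.** *Assume (13). Then every $u\in\Sigma_\nu$ has exactly one state $y_u$, and*
$$\|y_u-y_v\|\le\|y_u'-y_v'\|_2\le\frac b{\omega\kappa}\|u-v\|_2\qquad(u,v\in\Sigma_\nu). \tag{15}$$
*The problem $\mathbf P_\theta$ has an optimal control in $\Sigma_{ad}$.*

*Proof.* Let $y\in S(\theta,u)$, $\bar y\in S(\theta,v)$, $z=\bar y-y$ and $\bar p=\bar y'/v$. For $\zeta\in V$ we have $\int y'\zeta'/u=\int\theta(y)\zeta$, and similarly for $\bar y$. Subtracting and using (12), we find
$$\int_0^1B_{u,\,y+\tau z}(z,\zeta)\,d\tau=\int_0^1\frac{v-u}u\,\bar p\,\zeta'\,dx. \tag{16}$$
Take $\zeta=z$. Since $0\le\bar p\le b$, inequality (14) gives (15), and uniqueness is the case $u=v$. Thus $u\mapsto\mathcal J(y_u)$ is continuous on the compact set $\Sigma_{ad}$, and it attains its minimum. □

## 3. Necessary optimality conditions for $\mathbf P_\theta$

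Let $u_0,u\in\Sigma_{ad}$. For $0\le\lambda\le1$, let $y_\lambda$ be the state of $u_\lambda=u_0+\lambda(u-u_0)$, and let $p_\lambda=y_\lambda'/u_\lambda$. Write $B=B_{u_0,y_0}$. By (14), there are unique $\tilde y,q\in V$ such that, for all $\zeta\in V$,
$$B(\tilde y,\zeta)=\int_0^1\frac{u-u_0}{u_0}\,p_0\zeta'\,dx,\qquad B(q,\zeta)=\int_0^1(y_0-h)\zeta\,dx. \tag{17}$$
The function $\tilde y$ is linear in $u-u_0$, and $q$ does not depend on $u$. We put
$$E(\lambda)=I(M^\lambda,\nu)=\int_0^1\frac{M(\min(s,\lambda))}s\,N'(s)\,ds,$$
which tends to $0$ with $\lambda$.

**Theorem 3.1.** *Assume (13), and set $\Delta_\lambda=(y_\lambda-y_0)/\lambda$ for $0<\lambda\le1$.*

(1) *There is a constant $C$, depending only on $\omega,\Omega,b_0,b,l,\mu,\nu$, such that*
$$\|\Delta_\lambda-\tilde y\|\le\|\Delta_\lambda'-\tilde y'\|_2\le C\,E(\lambda).$$

(2) *If $u_0$ is optimal, then for every $u\in\Sigma_{ad}$,*
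$$\int_0^1(y_0-h)\tilde y\,dx=\int_0^1\frac{u-u_0}{u_0}\,p_0q'\,dx\ge0.$$

*Proof.* (1) For $s\le1$ we have $M(\min(s,\lambda))\ge M(\lambda s)$, and the latter is at least $\lambda M(s)$ and at least $sM(\lambda)$. Hence
$$\lambda I(M,\nu)\le E(\lambda),\qquad M(\lambda)\le E(\lambda). \tag{18}$$
By (15), $\|\Delta_\lambda'\|_2\le C$. It follows that $\|\theta(y_\lambda)-\theta(y_0)\|$ and $\|p_\lambda-p_0\|$ are at most $CM(\lambda)$.

Fix $\tau\in[0,1]$ and let $Y=y_0+\tau(y_\lambda-y_0)$. Let $\gamma$ and $\gamma_0$ correspond to $Y$ and $y_0$ as in the definition of $\mathcal Y$. By (8) and (9), $\|\gamma-\gamma_0\|_*\le C(\lambda+M(\lambda))$. The same bound then holds for $\|1/\gamma-1/\gamma_0\|_*$.

Put $g(t)=\theta_\varepsilon(Y(1-t))$ and $g_0(t)=\theta_\varepsilon(y_0(1-t))$. By (10),
$$\big(Q[\theta_\varepsilon,y_0]-Q[\theta_\varepsilon,Y]\big)(x)=\int_0^{1-x}\frac{(g-g_0)'}{\gamma}\,\frac{dt}t+\int_0^{1-x}\Big(\frac1\gamma-\frac1{\gamma_0}\Big)g_0'\,\frac{dt}t.$$
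The increment of $g-g_0$ between $s$ and $t$ is bounded both by $CM(|t^2-s^2|)$ and by $CM(\lambda)$, hence by $CM^\lambda(|t^2-s^2|)$. We apply Lemma 2.3 to both integrals and let $\varepsilon\to0$. With (18), this gives
$$\|Q[\theta,Y]-Q[\theta,y_0]\|\le CE(\lambda)+C\big(\lambda+M(\lambda)\big)I(M,\nu)\le CE(\lambda).$$

Finally, (16) and (17) yield
$$B(\Delta_\lambda-\tilde y,\zeta)=\int_0^1\frac{u-u_0}{u_0}(p_\lambda-p_0)\zeta'\,dx+\int_0^1\!\!\int_0^1\big(Q[\theta,Y]-Q[\theta,y_0]\big)(\Delta_\lambda\zeta)'\,dx\,d\tau.$$
The right side is at most $CE(\lambda)\|\zeta'\|_2$. Take $\zeta=\Delta_\lambda-\tilde y$ and use (14).

(2) By (1), the nonnegative quotients $(\mathcal J(y_\lambda)-\mathcal J(y_0))/\lambda$ converge to $2\int(y_0-h)\tilde y$. Both integrals in the statement equal $B(q,\tilde y)$. □

## 4. Failure of uniqueness when the integral diverges

We now drop (13) and assume that $I(\mu,\nu)=\infty$. The space $\mathcal X=\Theta_\mu\times\Sigma_\nu$ is compact for the uniform metric. We shall show that an arbitrarily small change of the data can imitate a point mass of any prescribed size, placed at $x=1$, in the linearized equation. Such a change splits a state in two.

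### Regular pairs and the shooting function

For $m\in\mathbb R$, consider the terminal value problem
$$Y'=uP,\qquad P'=-\theta(Y),\qquad Y(1)=m,\quad P(1)=0. \tag{19}$$
The states are exactly those solutions for which $Y(0)=0$. If $\theta$ is Lipschitz, then (19) has a unique solution $Y_m$, and we put $F(m)=Y_m(0)$. In that case, let $\bar Y$ be any solution of (19) for other data $(\bar\theta,\bar u)\in\mathcal X$ and $\bar m$. Gronwall's lemma gives
$$\|\bar Y-Y_m\|\le C_\theta\big(|\bar m-m|+\|\bar\theta-\theta\|+\|\bar u-u\|\big), \tag{20}$$
where $C_\theta$ depends only on $b,\Omega$ and the Lipschitz constant of $\theta$.

A pair $(\theta,u)\in\mathcal X$ is called *regular* if:

- $\theta$ has a real analytic extension to $\mathbb R$ with values in $(b_0,b)$, and $[\theta]_\mu<1$;
- $u$ is Lipschitz, $\omega<u<\Omega$, and $[u]_\nu<1$.

Regular pairs are dense in $\mathcal X$. To see this, convolve both functions with a narrow Gaussian, and then move them slightly towards the constants $(b_0+b)/2$ and $(\omega+\Omega)/2$.

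A regular pair has finitely many states. Indeed, the function $F$ formed with the analytic extension is analytic and satisfies $m-a\le F(m)\le m$.

In the next three lemmas, $(\theta,u)$ is a regular pair, $y$ is one of its states, and $p=y'/u$. We put $m=y(1)\in(0,a)$ and $\eta=m-y$. Then $y'$ is Lipschitz, and
$$\tfrac12\omega b_0(1-x)^2\le\eta(x)\le\tfrac12\Omega b(1-x)^2,\qquad0\le y'(x)\le\Omega b(1-x). \tag{21}$$
Constants $C$ may now depend on this pair and on the moduli.

### Construction of the perturbations

**Lemma 4.1.** *Suppose that $I(\mu,\nu)=\infty$ but $\int_0^1\mu(s)s^{-3/2}ds<\infty$, and let $0<\delta<1$. Then*
$$\sup\Big\{\int_0^1\phi'(y)\,v\,dx:\ \phi\in C^1([0,a]),\ [\phi]_\mu\le1,\ [v]_\nu\le1,\ v=0\text{ on }[0,1-\delta]\Big\}=\infty.$$

*Proof.* The hypotheses give $\int_0^1\mu(s)\nu'(s)\,ds/s=\infty$. They also force $\mu(s)/s$ and $\nu(s)/s$ to tend to infinity as $s\to0$.

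Apply Lemma 2.1 to $\nu$, starting at $1$, to obtain $s_i$ and $k_i$. Apply it also to $\mu$, call the slopes $l_j$, and round each point down to the nearest power of two, which we call $\sigma_j$. The $\sigma_j$ are distinct, $l_{j+1}\ge2l_j$, $l_j\le\mu(\sigma_j)/\sigma_j$, and
$$\max_jl_j\min(s,\sigma_j)\ge\tfrac14\mu(s)\quad(0<s\le1),\qquad\sum_jl_j\min(s,\sigma_j)\le4\mu(s)\quad(s>0). \tag{22}$$

Fix a power of two $r_0\le1$ with $2r_0^2<\eta(1-\delta)$, and let $r$ range over $r_0,r_0/2,r_0/4,\dots$. By (4) and (5),
$$\sum_{i,r}k_is_i\,\frac{\mu(r^2)}r<\infty. \tag{23}$$
On the other hand,
$$\sum_r\mu(rs_i)\ge\int_0^{r_0s_i}\frac{\mu(s)}s\,ds\ge r_0\int_0^{s_i}\frac{\mu(s)}s\,ds.$$
Thus (6) and (H) give
$$\sum_{i,r}k_i\,\mu(rs_i)\ge\frac{r_0}2\int_0^1\frac{\mu(s)}s\,\nu'(s)\,ds=\infty. \tag{24}$$

For each $(i,r)$, choose $j=j(i,r)$ with $l_j\min(rs_i,\sigma_j)\ge\mu(rs_i)/4$. Call $(i,r)$ *good* if $\sigma_j\le r^2$. If it is not good, then $l_j\le\mu(r^2)/r^2$, so that $k_i\mu(rs_i)\le4k_is_i\mu(r^2)/r$. By (23), the series (24) therefore diverges when restricted to good pairs.

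Let $\mathcal G$ be a finite set of good pairs, and let $n$ exceed $j(i,r)$ for all of them. Put $e_j(s)=\sin(2\pi s/\sigma_j)$, and choose $\phi$ with
$$\phi'(s)=\sum_{j\le n}l_j\,e_j(m-s).$$
The integral of $e_j$ over an interval of length $d$ is at most $\min(d,\sigma_j)$ in absolute value. So $[\phi]_\mu\le4$ by (22).

The intervals $J_r=\{x:r^2\le\eta(x)\le2r^2\}$ are pairwise disjoint and lie in $(1-\delta,1)$. By (21), $y'\le Cr$ on $J_r$. For $(i,r)\in\mathcal G$ and $j=j(i,r)$, define
$$v_{i,r}=\frac{k_i\min(rs_i,\sigma_j)}{r^2}\;y'\,e_j(\eta)\,\mathbf 1_{J_r},\qquad v=\sum_{(i,r)\in\mathcal G}v_{i,r}.$$
Since $r^2/\sigma_j$ is an integer, $v_{i,r}$ vanishes at the ends of $J_r$. It is bounded by $Ck_is_i$, and its Lipschitz constant is at most
$$C\,\frac{k_i\sigma_j}{r^2}\Big(1+\frac{r^2}{\sigma_j}\Big)\le2Ck_i.$$
For fixed $i$ the supports are disjoint. Hence the increments of $\sum_rv_{i,r}$ over a distance $d$ are at most $Ck_i\min(d,s_i)$. By (6), $[v]_\nu\le C$, with $C$ independent of $\mathcal G$.

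Taking $\eta$ as the variable of integration, we have
$$\int_0^1\phi'(y)\,v_{i,r}\,dx=\frac{k_i\min(rs_i,\sigma_j)}{r^2}\sum_{j'\le n}l_{j'}\int_{r^2}^{2r^2}e_j\,e_{j'}\,d\eta.$$
By orthogonality, the indices with $\sigma_{j'}\le r^2$ contribute exactly $l_jr^2/2$ to the sum. The slopes of the other indices add up to at most $2\mu(r^2)/r^2$. Consequently,
$$\int_0^1\phi'(y)\,v\,dx\ge\sum_{(i,r)\in\mathcal G}\Big(\frac18k_i\mu(rs_i)-2k_is_i\frac{\mu(r^2)}r\Big).$$
The right side is unbounded as $\mathcal G$ increases. Dividing $\phi$ and $v$ by fixed constants completes the proof. □

Let $Q(x)=\int_x^1\theta'(y)\,d\xi$.

**Lemma 4.2.** *Suppose that $I(\mu,\nu)=\infty$, and let $c\in\mathbb R$. There are pairs $(\theta_n,u_n)\to(\theta,u)$ in $\mathcal X$, with $\theta_n\in C^1([0,a])$, and states $y_n\in S(\theta_n,u_n)$, with $y_n(1)=m$, such that the functions*
$$Q_n(x)=\int_x^1\theta_n'(y_n)\,d\xi$$
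*are uniformly bounded and converge to $Q(x)+c$ at every $x\in[0,1)$.*

*Proof.* We obtain $y_n$ from $y$ by a change of variable. Let $\phi_n\in C^1([0,a])$ be small, and let $\rho_n>0$ be continuous with $\int_0^1\rho_n=1$. Put
$$\theta_n=\theta+\phi_n,\quad X_n(x)=\int_0^x\rho_n,\quad P_n(x)=\int_x^1\theta_n(y)\rho_n,\quad U_n=\frac{up}{\rho_nP_n}.$$
The function $U_n$ extends continuously to $x=1$. Then $y_n=y\circ X_n^{-1}$ satisfies (2) with $\theta_n$ and $u_n=U_n\circ X_n^{-1}$, and
$$Q_n(X_n(x))=\int_x^1\theta'(y)\rho_n+G_n(x),\qquad G_n(x):=\int_x^1\phi_n'(y)\rho_n.$$
Write $\|f\|_\nu=\|f\|+[f]_\nu$. It suffices to arrange that:

(a) $\|\phi_n\|+[\phi_n]_\mu\to0$, $\ \|\rho_n-1\|\to0$ and $\|U_n-u\|_\nu\to0$;

(b) the $G_n$ are uniformly bounded and tend to $c$ uniformly on compact subsets of $[0,1)$.

Indeed, $[u_n]_\nu\le\max(1,\|1/\rho_n\|)\,[U_n]_\nu$. So (a) and the strict inequalities satisfied by a regular pair give $(\theta_n,u_n)\in\mathcal X$ for large $n$. The remaining assertions follow because $X_n^{-1}$ tends uniformly to the identity.

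*First case: $\int_0^1\mu(s)s^{-3/2}ds=\infty$.* By Fubini's theorem, $\int_0^1\mu'(s)s^{-1/2}ds=\infty$. By (21), it follows that $\int_{1-1/n}^1\mu'(\eta)\,dx=\infty$ for every $n$. We can therefore choose a continuous function $\psi_n$, with compact support in $(0,\eta(1-1/n))$, such that
$$0\le\psi_n\le\mu',\qquad L_n:=\int_0^1\psi_n(\eta)\,dx\ge n.$$
Put $\phi_n(s)=(c/L_n)\int_0^s\psi_n(m-\sigma)\,d\sigma$. Since $\mu'$ is nonincreasing, $[\phi_n]_\mu\le|c|/n$, and hence $\|\phi_n\|\to0$. Define
$$R_n(x)=\Big(2\int_x^1\theta_n(y)\,p\Big)^{1/2},\qquad\Lambda_n=\int_0^1\frac p{R_n},\qquad\rho_n=\frac p{\Lambda_nR_n}.$$
Since $p(x)^2=2\int_x^1\theta(y)p$, the quotient $p/R_n$ is continuous on $[0,1]$ and tends uniformly to $1$. From $R_n'=-\theta_n(y)p/R_n$ we get $P_n=R_n/\Lambda_n$, and thus $U_n=\Lambda_n^2u$. This proves (a). Property (b) holds because $\psi_n(\eta)/L_n$ is a probability density supported in $[1-1/n,1]$.

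*Second case: $\int_0^1\mu(s)s^{-3/2}ds<\infty$.* By (4), $\mu(s)\le C\sqrt s$ on $[0,a]$. Since $u$ is Lipschitz, we may apply (11) with a linear modulus in place of $\nu$. The corresponding integral (3) is finite, so
$$\Big|\int_x^1\phi'(y)\,d\xi\Big|\le C[\phi]_\mu\qquad\text{for all }\phi\in C^1([0,a]). \tag{25}$$

By Lemma 4.1 with $\delta=1/n$, choose $\phi$ and $v$, with $\phi(0)=0$, such that $\Gamma(x)=\int_x^1\phi'(y)v$ satisfies $\Gamma(0)\ge n^2$. The maximum of $|\Gamma|$ on $[0,1]$ is attained at some $x_n\ge1-1/n$. Put
$$\phi_n=\frac\phi n,\qquad v_n(x)=\frac{cn}{\Gamma(x_n)}\,v(\max(x,x_n)),\qquad\rho_n=\frac{1+v_n}{\int_0^1(1+v_n)}.$$
Then $\|\phi_n\|+[\phi_n]_\mu\to0$ and $\|\rho_n-1\|_\nu\to0$.

For $x\ge x_n$, the integral $\int_x^1\phi_n'(y)v_n$ equals $c\,\Gamma(x)/\Gamma(x_n)$, so it is bounded by $|c|$. For $x\le x_n$, it equals $c+O(n^{-2})$ by (25). Also $\int_x^1\phi_n'(y)=O(1/n)$ by (25). This proves (b).

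It remains to study $U_n$. In the present case $\nu\ne0$, so the submultiplicative norm $\|\cdot\|_\nu$ is dominated by the Lipschitz norm. The averaging operator
$$\mathcal Af(x)=\frac1{1-x}\int_x^1f=\int_0^1f\big(1-\tau(1-x)\big)\,d\tau$$
increases neither of these norms, and
$$U_n=\frac{u\,\mathcal A(\theta(y))}{\rho_n\,\mathcal A(\theta_n(y)\rho_n)}.$$
We write
$$\theta_n(y)\rho_n=\big(\theta(y)+\phi_n(m)\big)\rho_n+f_n,\qquad f_n=\big(\phi_n(y)-\phi_n(m)\big)\rho_n.$$
The first term tends to $\theta(y)$ in $\|\cdot\|_\nu$. By (21), $|f_n(x)|\le C\mu(\eta(x))/n\le C(1-x)/n$. Thus both $\mathcal Af_n$ and its derivative $(\mathcal Af_n-f_n)/(1-x)$ are uniformly $O(1/n)$. Therefore $\mathcal A(\theta_n(y)\rho_n)\to\mathcal A(\theta(y))$ in $\|\cdot\|_\nu$. As the limit is at least $b_0$, we conclude that $\|U_n-u\|_\nu\to0$. This proves (a). □

### Splitting of a state

**Lemma 4.3.** *Suppose that $I(\mu,\nu)=\infty$, and let $\delta>0$. Every open neighbourhood $O$ of $(\theta,u)$ in $\mathcal X$ contains a nonempty open set in which each pair has at least two states within distance $\delta$ of $y$.*

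*Proof.* Consider the linearized system
$$z'=uw,\qquad w'=-\theta'(y)z. \tag{26}$$
Let $D_0$ and $D_1$ be the values of $z(0)$ for the terminal data $(z,w)(1)=(1,0)$ and $(0,1)$, respectively.

*Step 1: we may assume $D_1\ne0$.* If $\nu=0$, then $u$ is constant, and $(p,-\theta(y)/u)$ solves (26). Since $p(1)=0<p(0)$, we have $D_1\ne0$.

If $\nu\ne0$, put, for $0\le\tau\le1$,
$$\theta^\tau=(1-\tau)\theta+\tau b,\qquad u^\tau=\frac{u\,\mathcal A(\theta(y))}{(1-\tau)\mathcal A(\theta(y))+\tau b}.$$
The same function $y$ satisfies (2) for all these pairs. The number $D_1$ depends analytically on $\tau$ in a neighbourhood of $[0,1]$, and for $\tau=1$ it equals $-\int_0^1u^1\ne0$. Hence it is nonzero for all small $\tau>0$. As $\tau\to0$, $u^\tau\to u$ in the Lipschitz norm. So for small $\tau>0$ the pair $(\theta^\tau,u^\tau)$ is regular and lies in $O$, and it may replace $(\theta,u)$.

*Step 2: two changes of sign.* The zeros of $F$ are isolated, so we can choose $m_1>m$ arbitrarily close to $m$ with $F(m_1)\ne0$. By (20), after shrinking $O$ we may suppose that every state $\bar y$ of a pair in $O$ with $|\bar y(1)-m|\le m_1-m$ is within $\delta$ of $y$.

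Choose $c$ such that $(D_0+cD_1)F(m_1)<0$, and apply Lemma 4.2. Let $F_n$ be the shooting function of $(\theta_n,u_n)$. Then $F_n(m)=0$ and $F_n(m_1)\to F(m_1)$. We have $0<y_n<a$ on $(0,1]$, so dominated convergence shows that $F_n'(m)$ exists and equals $z_n(0)$. Here $(z_n,w_n)$ solves the linearized system along $y_n$ with terminal data $(1,0)$.

With $\hat w_n=w_n-Q_nz_n$, that system becomes
$$z_n'=u_n(\hat w_n+Q_nz_n),\qquad\hat w_n'=-u_nQ_n(\hat w_n+Q_nz_n),\qquad(z_n,\hat w_n)(1)=(1,0).$$
Its coefficients are bounded and converge almost everywhere. By Gronwall's lemma, $(z_n,\hat w_n)$ converges uniformly to the solution $(z,\hat w)$ of the same system with $u$ and $Q+c$. The functions $z$ and $w=\hat w+(Q+c)z$ solve (26) with terminal data $(1,c)$. Hence
$$F_n'(m)\to D_0+cD_1.$$

Fix $n$ so large that $(\theta_n,u_n)\in O$ and $F_n'(m)F_n(m_1)<0$. There are then points $m_-<m<m_+<m_1$, with $m-m_-<m_1-m$, such that $F_n(m_-)$, $F_n(m_+)$ and $F_n(m_1)$ are nonzero and alternate in sign.

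*Step 3: persistence.* Apply (20) with the Lipschitz function $\theta_n$. It gives an open neighbourhood $O'\subset O$ of $(\theta_n,u_n)$ with the following property: for every pair in $O'$ and every $\bar m\in\{m_-,m_+,m_1\}$, each solution $\bar Y$ of (19) with $\bar Y(1)=\bar m$ satisfies $\bar Y(0)F_n(\bar m)>0$.

By the intermediate value theorem, a regular pair in $O'$ has a state with terminal value in $[m_-,m_+]$ and a state with terminal value in $[m_+,m_1]$. By density and (C), the same is true of every pair in $O'$. The two states are distinct, because no state of such a pair has terminal value $m_+$. □

We can now prove the main theorem. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 4.4.** *Let $\mu,\nu$ be moduli with $I(\mu,\nu)=\infty$.*

(1) *For all $(\theta,u)$ in a residual subset of $\Theta_\mu\times\Sigma_\nu$, the set $S(\theta,u)\subset C([0,1])$ is homeomorphic to the Cantor set.*

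(2) *For each $n$, the $C^\infty$ pairs with at least $n$ states are dense in $\Theta_\mu\times\Sigma_\nu$.*

*Proof.* (1) Let $f$ range over a countable dense subset of $C([0,1])$, and $\delta$ over the positive rationals. Let $Z_{f,\delta}$ be the set of pairs that have a state in the closed ball $\bar B(f,\delta)$ and only one state in $\bar B(f,2\delta)$. Every pair with an isolated state belongs to one of these sets.

Suppose that $Z_{f,\delta}$ is dense in a nonempty open set $O$. By (C), every pair in $O$ has a state in $\bar B(f,\delta)$. Apply Lemma 4.3 to a regular pair in $O$ and such a state. We obtain a nonempty open subset of $O$ disjoint from $Z_{f,\delta}$, which is a contradiction. Thus each $Z_{f,\delta}$ is nowhere dense.

Let $W_j$ be the set of pairs whose states are covered by finitely many pairwise disjoint open balls of radius less than $1/j$. It is open by (C), and it is dense because it contains the regular pairs.

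If a pair belongs to every $W_j$ and to no $Z_{f,\delta}$, its set of states is nonempty, compact, totally disconnected and without isolated points. By Brouwer's characterization, such a metric space is homeomorphic to the Cantor set.

(2) By (C), the pairs having $n$ states at mutual distances at least $1/j$ form a closed set. By (1), the union of these sets over $j$ is residual. Baire's theorem shows that the union of their interiors is dense. Since $C^\infty$ pairs are dense in $\mathcal X$, the assertion follows. □

**Corollary 4.5.** *Let $0<\omega<\Omega$, $0<b_0<b$ and $b\Omega\le2a$. For any moduli $\mu,\nu$, the following are equivalent.*

(i) $I(\mu,\nu)<\infty$.

(ii) *For some $\varepsilon>0$, every pair in $\Theta_{\varepsilon\mu}\times\Sigma_\nu$ has exactly one state.*

(iii) *For some $\varepsilon>0$, every pair in $\Theta_{\varepsilon\mu}\times\Sigma_{\varepsilon\nu}$ has at most countably many states.*

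*Proof.* If (i) holds, then (13) holds with $l=0$ and the modulus $\varepsilon\mu$ for small $\varepsilon$, and Theorem 2.4 gives (ii). Decreasing $\varepsilon$ if necessary, (ii) implies (iii). If (i) fails, then $I(\varepsilon\mu,\varepsilon\nu)=\infty$ for every $\varepsilon>0$, and (iii) fails by Theorem 4.4. □

## 5. Illustrative examples

**Example 5.1.** Let $\mu(s)=\varepsilon s^\alpha$ and $\nu(s)=ks^\beta$, where $\varepsilon,k>0$ and $0<\alpha,\beta\le1$. Then
$$I(\mu,\nu)<\infty\iff\alpha>\tfrac12\ \text{ and }\ \alpha+\beta>1.$$
In this range, and for small $\varepsilon$, Theorems 2.4 and 3.1 apply to every $\theta\in\Theta_\mu$. They give
$$\|\Delta_\lambda-\tilde y\|\le C\lambda^{\min(\alpha-1/2,\ \alpha+\beta-1)}. \tag{27}$$
For $\alpha<1$, this covers nowhere differentiable nonlinearities of Weierstrass type. Outside this range, including the boundary cases, Theorem 4.4 applies for all $\varepsilon$ and $k$.

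For the Lipschitz controls considered in [1], and also for constant controls, the criterion reduces to $\int_0^1\mu(s)s^{-3/2}ds<\infty$. A modulus equal to $\sqrt s\,|\log s|^{-d}$ near $0$ satisfies it exactly when $d>1$. With such controls, every positive $l$-Lipschitz function $\theta$ with $l\Omega<\pi^2/4$ gives $\|\Delta_\lambda-\tilde y\|\le C\sqrt\lambda$. No generalized derivative is needed in this case.

**Example 5.2.** We show that the exponent in (27) is optimal when $\beta\ge1/2$. (We make no such claim for $\beta<1/2$.) Fix constants $u_0\in(\omega,\Omega)$ and $\vartheta\in(b_0,b)$. Put $m=u_0\vartheta/2$ and $\psi(x)=x-x^2/2$. For $1/2<\alpha\le1$ and small $\varepsilon>0$, take
$$\theta(s)=\vartheta+\varepsilon\max(s-m,0)^\alpha.$$
Every constant control $u\le u_0$ has the state $u\vartheta\psi$. Since $\tilde y$ is linear in the direction, the choice $u=\Omega$ gives $\tilde y=(\Omega-u_0)\vartheta\psi$.

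As $\theta\ge\vartheta$, we have $y_\lambda\ge u_\lambda\vartheta\psi$, that is,
$$y_\lambda(x)-m\ge\frac\vartheta2\Big(\lambda(\Omega-u_0)-u_\lambda(1-x)^2\Big).$$
For some $c>0$, the right side is at least $c\lambda$ on $[1-c\sqrt\lambda,1]$. Therefore, with some $c'>0$,
$$\Delta_\lambda(1)-\tilde y(1)=\frac{\varepsilon u_\lambda}\lambda\int_0^1x\max(y_\lambda(x)-m,0)^\alpha\,dx\ge c'\lambda^{\alpha-1/2}.$$

**Example 5.3.** The criterion (3) is strictly stronger than the conjunction of the Young type condition $\int_0^1\mu'\nu'<\infty$ and the Abel type condition $\int_0^1\mu(s)s^{-3/2}ds<\infty$. Let $\sigma_n=2^{-4^n}$ for $n\ge1$, and put
$$\mu(s)=\sum_nn^{-2}\sigma_n^{-1/2}\min(s,\sigma_n),\qquad\nu(s)=\sum_n\sigma_n^{-1/2}\min(s,\sigma_n^{3/4}).$$
Then $\int_0^1\mu(s)s^{-3/2}ds\le4\sum n^{-2}$. Since $\sigma_{n+1}=\sigma_n^4$, we also have
$$\int_0^1\mu'\nu'\le\sum_nn^{-2}\Big(\sum_{j\le n}(\sigma_n/\sigma_j)^{1/2}+\sigma_n^{-1/2}\sum_{j>n}\sigma_j^{1/4}\Big)<\infty.$$
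However, the terms with equal indices already give
$$\int_0^1\frac{\mu(s)}s\,\nu'(s)\,ds\ge\sum_nn^{-2}\int_{\sigma_n}^{\sigma_n^{3/4}}\frac{ds}s=\infty.$$
So a generic pair with these moduli has a Cantor set of states.

**Example 5.4.** The assumption $b_0>0$ cannot be dropped from Theorem 2.4. Let $u$ be constant and $\theta(s)=\min(\varepsilon s^\alpha,b)$, where $0<\alpha<1$ and $\varepsilon>0$ are arbitrary. Then $0$ is a state. For small $\delta>0$ we have $\theta(s)\ge\pi^2s/(4u)$ on $[0,\delta]$, so the function $z=\delta\sin(\pi x/2)$ satisfies $Tz\ge z$. The operator $T$ is monotone and compact, and the iterates $T^nz$ increase to a second state.
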